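\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{float,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Multi-Attribute Preferences: A Computational Dichotomy\\ for Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask when the information that secondary attributes carry about a primary attribute can be extracted efficiently from Bradley--Terry comparisons. The objects have independent log-worth vectors with known priors on bounded finite grids, and take part in a bounded number of comparisons on average. The directions of the dependencies between attributes are recorded in a signed graph, and we show that this graph decides the answer. If reversing some secondary attributes makes every dependency connected to the primary attribute positive, a linear-time estimator comes within any fixed distance of the Bayes risk on every comparison design. For every other signed graph, we construct priors and attribute-specific comparison graphs on which the secondary data remove almost all of the primary-only risk, while local estimators remove almost none of it. Under the standard hardness conjecture for noisy 3-XOR, the same is true of all polynomial-time estimators. The hard cases include an overall preference that is the sum of two independent attributes, and a single secondary attribute whose relation to the primary attribute is not monotone.
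\end{abstract}

\section{Introduction}
Objects are often compared on several attributes when only one ranking is needed. A food may be judged on taste and texture as well as on overall preference, and a language model may be judged by machines as well as by people. Hermes et al.\ (2024) call the attribute of interest primary and the others secondary. Following Li et al.\ (2022) and Tian and Feng (2023), they pool attributes with similar Bradley--Terry log-worths and correct the pooled fit with a ridge penalty. They also observe that an attribute may become useful once its direction is reversed.

Later work has determined optimal rates for particular relations between tasks. Wang et al.\ (2026) treat secondary log-worths that share a low-dimensional space, and Chakraborty and Maity (2026) study the cost of not knowing which sources are close to the target. A more basic question is whether a practical method can extract all the information in the secondary attributes. This matters most when each object has only a few comparisons. The primary log-worths then cannot be estimated consistently, and the benefit of transfer is a constant factor that rates of convergence do not describe.

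For sparse data the natural benchmark is the Bayes risk. Cantwell and Moore (2022) develop belief propagation for rankings and conjecture that the underlying cavity method is asymptotically exact on sparse random graphs. Yu and Polyanskiy (2022) prove uniqueness for the cavity equations of symmetric binary models on trees. El Alaoui and Montanari (2021) show that local algorithms are optimal on amenable graphs when a small fraction of the labels is revealed, and that they can fail for group synchronisation on random regular graphs. None of these results says how the relation between attributes affects the difficulty of transfer.

We give a complete classification in terms of the directions of the dependencies between attributes. A pattern of positive and negative dependencies is \emph{aligned} if reversals can make it positive, and \emph{frustrated} otherwise. Every frustrated pattern admits instances in which the secondary data remove 99\% of the primary-only risk and no local estimator removes 1\% of it. Under a standard hardness conjecture, no polynomial-time estimator does so either. For aligned patterns, a linear-time estimator approaches the Bayes risk on every design of bounded mean degree. The reversal of attributes thus marks the exact boundary of tractability. The additive model of multi-attribute utility theory (Keeney \& Raiffa, 1976) lies on the hard side, already with two independent parts.

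Balance of signed graphs goes back to Harary (1953), and frustration is a classical source of worst-case hardness (Barahona, 1982). Neither direction of our result follows from worst-case theory. The hard instances must be typical data generated by the model, and comparisons always leak some information about the objects involved. Conversely, positive dependence is not known to make posterior computation easy for arbitrary data (Goldberg \& Jerrum, 2007). Gupta et al.\ (2024) prove cryptographic hardness of posterior sampling in a different setting, with a prior that is complex in high dimensions. Here the prior is independent across objects and has bounded dimension.

Section \ref{sec:method} describes the model, an estimator and the dependence patterns. Section \ref{sec:theory} states the results, Section \ref{sec:examples} applies them to three preference models, and Section \ref{sec:conclusion} concludes. Partial rankings and all proofs are treated in the Supplementary material.

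\section{Methodology}\label{sec:method}
Vectors are written in bold. The coordinatewise maximum and minimum of $\bm z$ and $\bm z'$ are $\bm z\vee\bm z'$ and $\bm z\wedge\bm z'$. A function $\varphi$ with values in $[-\infty,\infty)$ is \emph{supermodular} if
\[
\varphi(\bm z\vee\bm z')+\varphi(\bm z\wedge\bm z')\ge\varphi(\bm z)+\varphi(\bm z')
\]
for all $\bm z,\bm z'$. Any concave function of $z_1-z_2$ is supermodular. We write $\Ent$ for Shannon entropy and $\equiv$ for equality modulo two.

\subsection{Bradley--Terry}
There are $M$ objects, a primary attribute $s=0$ and secondary attributes $s=1,\ldots,S$. Object $j$ has log-worths $\bm\theta_j=(\theta_{j0},\ldots,\theta_{jS})$, and $\alpha_j=\theta_{j0}$ is its primary log-worth. In a comparison of $j$ and $l$ on attribute $s$, the model of Bradley and Terry (1952) gives
\begin{equation}\label{eq:bt}
\Pb(o_j\succ o_l\mid\bm\theta)=\frac{\exp(\theta_{js})}{\exp(\theta_{js})+\exp(\theta_{ls})}.
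\end{equation}
A \emph{design} is a list $\mathcal E$ of comparisons, with repetitions allowed. Each attribute may have its own comparison graph. Object $j$ takes part in $d_j$ comparisons, and $\bar d=M^{-1}\sum_jd_j$ is the mean degree. The outcomes are $\bm y=(y_e)_{e\in\mathcal E}$.

\subsection{Transfer learning}
The ridge correction of Hermes et al.\ (2024) is a posterior mode under independent Gaussian priors centred at the pooled estimate. We instead give each object a joint prior $\pi_j$ for all of its log-worths. The prior fixes their location, so no zero-sum constraint is imposed. The risk of an estimator is
\[
R(\hat{\bm\alpha})=\frac1M\,\E\|\hat{\bm\alpha}-\bm\alpha\|_2^2 .
\]
Let $R^*$ be the smallest risk when all outcomes may be used, and let $R_0^*$ be the smallest risk when only the primary outcomes may be used. Then $R_0^*-R^*$ is the full value of the secondary data. Estimators know the design and the priors. For a random design, risks are also averaged over the design.

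An estimator is \emph{$r$-local} if $\hat\alpha_j$ uses only the outcomes of comparisons between objects within distance $r$ of $j$. Distance is measured in the union of the comparison graphs. Belief propagation with a fixed number of iterations is local, and Algorithm \ref{alg:local} is $r$-local.

\begin{algorithm}[H]
\caption{Local Trans-BT algorithm}\label{alg:local}
\hspace*{\algorithmicindent}\textbf{Input:} Design $\mathcal E$, outcomes $\bm y$, priors $\pi_1,\ldots,\pi_M$ and number of rounds $r$\\
\hspace*{\algorithmicindent}\textbf{Output:} $\hat{\bm\alpha}^{[r]}$
\begin{algorithmic}[1]
\STATE Set $V_j^0=\{j\}$ and $N_j^0=\varnothing$ for every $j$.
\FOR{$t=0$ to $r-1$}
\STATE Each object $j$ independently picks one of its comparisons $e$ uniformly at random. Let $l$ be the opponent.
\STATE Set $V_j^{t+1}=V_j^t\cup V_l^t$ and $N_j^{t+1}=N_j^t\cup N_l^t\cup\{e\}$. If $d_j=0$, keep the sets unchanged.
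\ENDFOR
\STATE Compute $\hat\alpha_j^{[r]}=\E(\alpha_j\mid y_e,\ e\in N_j^r)$ by summing over the log-worths of the objects in $V_j^r$.
\end{algorithmic}
\end{algorithm}

\noindent Whatever the degrees, $V_j^r$ has at most $2^r$ objects, and these include both objects of every comparison in $N_j^r$.

\subsection{Dependence between attributes}
A \emph{dependence pattern} $H$ is a signed graph on $\{0,\ldots,S\}$. Two attributes may be joined by a positive edge, a negative edge, both or neither. A distribution on a finite grid $\mathcal X_0\times\cdots\times\mathcal X_S\subset\mathbb R^{S+1}$ \emph{follows} $H$ if it is a limit of distributions of the form
\begin{equation}\label{eq:pattern}
\pi(\bm z)\propto\exp\Bigl\{\sum_{s}f_s(z_s)+\sum_{(s,t,\epsilon)\in H}\epsilon\,g_{st\epsilon}(z_s,z_t)\Bigr\}.
\end{equation}
Here $\epsilon=\pm1$ is the sign of the edge, the $f_s$ are arbitrary real functions and the $g_{st\epsilon}$ are supermodular real functions. A positive edge says that, given the other attributes, a high value of one attribute favours a high value of the other. This is total positivity in the sense of Karlin and Rinott (1980). Limits are included so that exact relations between attributes are allowed. The pattern places no restriction on the marginal terms $f_s$.

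Reversing attribute $s$ negates its log-worths and exchanges winners and losers in its comparisons. This preserves Equation \eqref{eq:bt} and changes the sign of every edge at $s$. We call $H$ \emph{aligned} if some secondary attributes can be reversed so that all edges in the connected component of the primary attribute are positive. Otherwise $H$ is \emph{frustrated}. By Harary (1953), $H$ is frustrated exactly when this component contains a cycle with an odd number of negative edges. A pair joined by both signs counts as such a cycle.

\section{Statistical properties}\label{sec:theory}
The first two assumptions define the instances that we consider.

\begin{assumption}\label{ass:model}
The vectors $\bm\theta_j\sim\pi_j$ are independent of one another and of the design. Given these vectors and the design, the outcomes are independent and satisfy Equation \eqref{eq:bt}.
\end{assumption}

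\begin{assumption}\label{ass:prior}
Every $\pi_j$ follows $H$ on a grid in $[-B,B]^{S+1}$ with at most $K$ values per attribute.
\end{assumption}

\noindent The priors may differ between objects. We do not require a common comparison graph, closeness of the attributes or compatibility of the pooled probabilities.

The last assumption is used only for the statements about all polynomial-time estimators. Let $\bm x$ be uniform on $\{0,1\}^m$. A \emph{$k$-sample of bias $\beta$} consists of independent uniform indices $a_1,\ldots,a_k\in\{1,\ldots,m\}$ and the bit $b\equiv x_{a_1}+\cdots+x_{a_k}+\omega$. The noise bit $\omega$ is independent and has $\E(-1)^\omega=\beta$.

\begin{assumption}[Noisy 3-XOR conjecture]\label{ass:xor}
There is $\beta\in(0,1)$ with the following property. For every constant $C$, every family of polynomial-size circuits has advantage $o(1)$ in distinguishing $Cm$ independent $3$-samples of bias $\beta$ for the same $\bm x$ from samples whose bits $b$ are independent and uniform.
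\end{assumption}

\noindent This is a standard sparse parity assumption (Alekhnovich, 2003; see also Feige, 2002). Known polynomial-time methods need about $m^{3/2}$ samples, and sum-of-squares lower bounds support it (Schoenebeck, 2008).

\subsection{Frustrated patterns}

\begin{theorem}[Secondary information that cannot be extracted]\label{thm:hard}
Let $H$ be frustrated and let $\varepsilon\in(0,1)$. There are constants $B,K,d$ and a sequence of instances with $M\to\infty$ that satisfy Assumptions \ref{ass:model} and \ref{ass:prior}, have random designs with $\bar d\le d$, and have the following properties.
\begin{enumerate}
\item[(a)] $\limsup R^*\le\varepsilon$, whereas $\frac14-\varepsilon\le\liminf R_0^*\le\limsup R_0^*\le\frac14+\varepsilon$.
\item[(b)] For every fixed $r$, all $r$-local estimators satisfy $\liminf R(\hat{\bm\alpha})\ge\frac14-\varepsilon$.
\item[(c)] Under Assumption \ref{ass:xor}, every randomised polynomial-time estimator satisfies $\liminf R(\hat{\bm\alpha})\ge\frac14-\varepsilon$.
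\end{enumerate}
The priors come from a list of at most eight distributions that does not depend on $M$.
\end{theorem}

\noindent In these instances the secondary attributes determine the primary log-worths almost exactly, yet an efficient estimator may as well discard them. The obstacle is not uncertainty about which attributes are informative, because their joint distribution is known. Nor is it their distance from the primary attribute. The proof is unchanged if all log-worths are multiplied by a small constant, apart from a larger $d$ and a common factor in the risks. All attributes can therefore be placed within any prescribed $\ell_\infty$ distance of each other.

\subsection{Aligned patterns}

\begin{theorem}[Near-optimal transfer in linear time]\label{thm:easy}
Suppose that $H$ is aligned and that Assumptions \ref{ass:model} and \ref{ass:prior} hold. For every design and every $r\ge1$, Algorithm \ref{alg:local} satisfies
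\begin{equation}\label{eq:easy}
\boxed{\;R(\hat{\bm\alpha}^{[r]})\le R^*+2B^2\sqrt{\bar dB}\,\Bigl(\frac{S+1}{r}\Bigr)^{1/4}.\;}
\end{equation}
It uses $O(|\mathcal E|)+c(r,S,K)M$ operations, where $c(r,S,K)$ does not depend on the design.
\end{theorem}

\noindent The bound needs no condition on expansion, short cycles, maximum degree or the shape of the marginal priors. The algorithm does not need to know which attributes to reverse. The constant $c(r,S,K)$ is doubly exponential in $r$, so the theorem establishes tractability and is not a recommendation of this implementation.

The entrywise ridge bound of Hermes et al.\ (2024) uses the fact that the Hessian of the negative log-likelihood has non-positive off-diagonal entries. Theorem \ref{thm:easy} uses the same fact in the form of supermodularity, and an aligned prior preserves it. The two theorems together give the classification.

\begin{corollary}[Dichotomy]\label{crl:dichotomy}
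Consider the instances that satisfy Assumptions \ref{ass:model} and \ref{ass:prior} for a given $H$ and have $\bar d\le d$. Statements (i) and (ii) are equivalent. Under Assumption \ref{ass:xor}, all three are equivalent.
\begin{enumerate}
\item[(i)] $H$ is aligned.
\item[(ii)] For all $B,K,d$ and $\varepsilon>0$, there is $r$ such that every instance has an $r$-local estimator with risk at most $R^*+\varepsilon$.
\item[(iii)] For all $B,K,d$ and $\varepsilon>0$, there is a randomised polynomial-time estimator with risk at most $R^*+\varepsilon$ on every instance.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:easy} gives (ii) and (iii) from (i). If $H$ is frustrated, Theorem \ref{thm:hard} with $\varepsilon=1/16$ gives a limiting excess risk of at least $1/8$, averaged over the design. This contradicts (ii) and, under Assumption \ref{ass:xor}, also (iii).
\end{proof}

\section{Three preference models}\label{sec:examples}
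Suppose first that the secondary attributes are noisy reflections of the primary attribute. Let $\alpha$ have any distribution on a finite grid. Given $\alpha$, let the secondary log-worths $u^{(s)}$ be independent, with probabilities proportional to $\exp[-\lambda_s\{u^{(s)}-\phi_s(\alpha)\}^2]$ on a finite grid. Here $\lambda_s\ge0$, and each $\phi_s$ is increasing, decreasing or constant. The pattern is a star, which is always aligned. Theorem \ref{thm:easy} therefore covers informative, reversed and irrelevant attributes together.

Suppose next that overall preference is the sum of two independent parts, $\alpha=u+v$. Each part is positively related to $\alpha$, but given $\alpha$ the parts are negatively related. The pattern is a frustrated triangle. Finally, an unrestricted relation between $\alpha$ and a single secondary attribute corresponds to a pair of edges with opposite signs. The proof of Theorem \ref{thm:hard} uses exactly these two models.

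\begin{corollary}[Smallest hard models]\label{crl:models}
The conclusions of Theorem \ref{thm:hard} hold for suitable priors in each of the following models:
\begin{enumerate}
\item[(i)] $S=2$ and $\alpha_j=u_j+v_j$, where the secondary log-worths $u_j$ and $v_j$ are independent;
\item[(ii)] $S=1$ and the joint distribution of the two log-worths of each object is unrestricted.
\end{enumerate}
\end{corollary}

\noindent The difficulty comes from having to estimate the attributes jointly. If the secondary data are discarded, or if the secondary log-worths are known exactly, we may apply Theorem \ref{thm:easy} with $S=0$ and the appropriate marginal or conditional priors. Both ends of the transfer problem are thus tractable for every pattern.

\section{Conclusion}\label{sec:conclusion}
With known, independent and finitely supported priors and bounded mean degree, the signs of the dependencies determine whether optimal transfer can be guaranteed. The classification is unconditional for local estimators. For polynomial-time estimators, its negative half rests on the noisy 3-XOR conjecture.

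The classification concerns all priors and designs with a given pattern, so particular frustrated models may still be easy. Our hard instances use finely structured priors, several types of object and different comparison graphs for different attributes. We do not know whether a gap occurs for identically distributed objects on Erd\H os--R\'enyi designs. It is also open whether, for aligned patterns, the running time can be made polynomial in the inverse accuracy.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{Proc.\ FOCS}.

Alekhnovich, M. \& Razborov, A. (2001). Lower bounds for polynomial calculus: non-binomial case. \emph{Proc.\ FOCS}.

Asharov, G., Jain, A., L\'opez-Alt, A., Tromer, E., Vaikuntanathan, V. \& Wichs, D. (2012). Multiparty computation with low communication, computation and interaction via threshold FHE. \emph{Proc.\ EUROCRYPT}.

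Barahona, F. (1982). On the computational complexity of Ising spin glass models. \emph{J.\ Phys.\ A} 15.

Blum, A., Kalai, A. \& Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J.\ ACM} 50.

Bradley, R. A. \& Terry, M. E. (1952). Rank analysis of incomplete block designs: I. \emph{Biometrika} 39.

Cantwell, G. T. \& Moore, C. (2022). Belief propagation for permutations, rankings, and partial orders. \emph{Phys.\ Rev.\ E} 105.

Chakraborty, A. \& Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

El Alaoui, A. \& Montanari, A. (2021). On the computational tractability of statistical estimation on amenable graphs. \emph{Probab.\ Theory Related Fields} 181.

Feige, U. (2002). Relations between average case complexity and approximation complexity. \emph{Proc.\ STOC}.

Goldberg, L. A. \& Jerrum, M. (2007). The complexity of ferromagnetic Ising with local fields. \emph{Combin.\ Probab.\ Comput.} 16.

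Gupta, S., Jalal, A., Parulekar, A., Price, E. \& Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. \emph{Proc.\ ICML}.

Harary, F. (1953). On the notion of balance of a signed graph. \emph{Michigan Math.\ J.} 2.

Hermes, S., van Heerwaarden, J. \& Behrouzi, P. (2024). Multi-attribute preferences: a transfer learning approach. arXiv:2408.10558.

Karlin, S. \& Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. \emph{J.\ Multivariate Anal.} 10.

Keeney, R. L. \& Raiffa, H. (1976). \emph{Decisions with Multiple Objectives}. Wiley.

Li, S., Cai, T. T. \& Li, H. (2022). Transfer learning for high-dimensional linear regression. \emph{J.\ R.\ Stat.\ Soc.\ B} 84.

Lorentz, G. G. (1953). An inequality for rearrangements. \emph{Amer.\ Math.\ Monthly} 60.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur.\ Trans.\ Telecommun.} 19.

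Nishimori, H. (2001). \emph{Statistical Physics of Spin Glasses and Information Processing}. Oxford University Press.

Raghavendra, P. \& Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc.\ SODA}.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann.\ Math.\ Statist.} 23.

Ruozzi, N. (2012). The Bethe partition function of log-supermodular graphical models. \emph{Proc.\ NIPS}.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{Proc.\ FOCS}.

Tian, Y. \& Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \emph{J.\ Amer.\ Statist.\ Assoc.} 118.

Wang, C., Zhou, F. \& Ying, C. (2026). Optimal transfer learning for human preference scores from heterogeneous machine judges with application to LLM rankings. arXiv:2612.10590.

Yu, Q. \& Polyanskiy, Y. (2022). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
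\par\endgroup

\appendix
\section*{Supplementary material}

\section{Extension to partial ranking data}
The dichotomy also holds for Plackett--Luce rankings of at most $k$ objects, with $k\ge2$ fixed. Theorem \ref{thm:hard} needs no change, because a comparison is a ranking of two objects.

For Theorem \ref{thm:easy}, give a ranking $e$ of a set $A_e$ the weight $|A_e|-1$, and let $d_j$ be the total weight of the rankings that contain $j$. In Algorithm \ref{alg:local}, object $j$ picks a ranking with probability proportional to its weight and merges the sets of all objects in $A_e$. Then $|V_j^r|\le k^r$.

The log-likelihood of a ranking is a sum of $|A_e|-1$ terms of the form $\theta_i-\log\sum_{l\in A}\exp(\theta_l)$. Each term is supermodular, also after all arguments are negated, and is $1$-Lipschitz in each argument. In Lemma \ref{lem:kl}, we therefore condition on the information of all objects in $A_e$ and multiply $\delta_{j,e}$ by $|A_e|-1$. The same weights appear in the sampling probabilities, so Equation \eqref{eq:increments} and the bound \eqref{eq:easy} are unchanged.

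\section{Proofs}
Sections \ref{sec:construction} and \ref{sec:hardproof} prove Theorem \ref{thm:hard} and Corollary \ref{crl:models}. We encode a noisy parity problem in the comparisons and hide its solution behind widely spread log-worths, an idea known in cryptography as smudging (Asharov et al., 2012). Because the spread is bounded, a positive fraction of the solution leaks. We contain the leak with a closure argument of the kind used by Alekhnovich and Razborov (2001). Section \ref{sec:easyproof} proves Theorem \ref{thm:easy}.

\subsection{Construction of the hard instances}\label{sec:construction}
Let $\beta$ be as in Assumption \ref{ass:xor}. For parts (a) and (b), any $\beta\in(0,1)$ will do. Fix positive integers $C$ and $n$ and an even integer $W>8$.

There are $m$ \emph{anchors} and $Cm$ \emph{blocks} of seven \emph{members}, so that $M=(1+7C)m$. Anchor $a$ has a primary log-worth $x_a$ that is uniform on $\{0,1\}$. Each block draws a list $(a_1,\ldots,a_7)$ of independent uniform anchors. Its member $t$ is compared with anchor $a_t$ on the primary attribute.

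Each block also draws a noise bit $\omega$ with $\E(-1)^\omega=\beta^3$. It then draws $\bm\xi$ uniformly from the points of $\{0,\ldots,W-1\}^p$ that satisfy $\chi(\bm\xi)\equiv\omega$. The function $\chi$ and the log-worths of the members are specified in two versions.

\begin{itemize}
\item \emph{Additive version.} Here $p=13$, $\bm\xi=(u_1,\ldots,u_6,v_1,\ldots,v_7)$, $u_7=0$ and $\chi(\bm\xi)=v_1$. Member $t$ has secondary log-worths $u_t,v_t$ and primary log-worth $\alpha_t=u_t+v_t$. For $t=1,\ldots,6$, members $t$ and $t+1$ are compared on $u$ if $t$ is odd and on $v$ if $t$ is even. Anchor $a$ has $u=x_a$ and $v=0$.
\item \emph{Packed version.} Here $p=49$, $\bm\xi=(\xi_{ti})_{t,i\le7}$ and $\chi(\bm\xi)=\sum_i\xi_{1i}$. Member $t$ has primary log-worth $\alpha_t=\xi_{tt}$ and one secondary log-worth $\sum_i(2W)^{i-1}\xi_{ti}$. Member $1$ is compared with each other member on the secondary attribute. Anchors have secondary log-worth zero.
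\end{itemize}

Each of the 13 pairs in a block is compared $n$ times, so $\bar d\le4n$. Since $\chi$ involves only member $1$, the objects are independent. Their priors depend only on whether they are an anchor or member $1,\ldots,7$. The two versions belong to the two models of Corollary \ref{crl:models}.

\begin{lemma}[Embedding]\label{lem:embed}
Let $H$ be frustrated. After reversing some secondary attributes, one of the two versions can be realised with priors that follow $H$. All additional attributes are uncompared and are either constants or exact copies.
\end{lemma}

\begin{proof}
Take a cycle $c_0,\ldots,c_{k-1}$ with an odd number of negative edges, and a path from attribute $0$ that meets it only at $c_0$. The path may have length zero. Deleting one edge between $c_1$ and the next vertex of the cycle leaves a tree. Reverse secondary attributes so that this tree is positive. The deleted edge is then negative.

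Attributes outside the path and the cycle are set to zero. Those on the path, including $c_0$, are copies of $\alpha$. Equality of $z$ and $z'$ is enforced by $\exp\{-\lambda(z-z')^2\}$ as $\lambda\to\infty$, and this uses a positive edge.

If $k\ge3$, let $c_1$ carry $u$ and let $c_2,\ldots,c_{k-1}$ carry $v$. The relation $\alpha=u+v$ is enforced by $\exp\{-\lambda(\alpha-u-v)^2\}$ as $\lambda\to\infty$. Its cross terms $2\lambda\alpha u$, $-2\lambda uv$ and $2\lambda\alpha v$ have the signs of the edges $c_0c_1$, $c_1c_2$ and $c_{k-1}c_0$. The marginal distributions of $u$ and $v$ enter through the $f_s$. This gives the additive version.

If $k=2$, note that any real function $g$ on a finite two-dimensional grid equals $(g+\lambda zz')-\lambda zz'$. Both terms are supermodular for large $\lambda$. After taking limits, every joint distribution of $c_0$ and $c_1$ is allowed, which gives the packed version.
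\end{proof}

\noindent For a block, let $\bm\Delta$ list the log-worth differences of its 13 compared pairs. Given all these lists, the outcomes carry no further information about the log-worths. The \emph{parity} of the block is
\[
b\equiv x_{a_1}+\cdots+x_{a_7}+\omega .
\]

\begin{lemma}[Hiding]\label{lem:hide}
The parity $b$ is a function of $\bm\Delta$. Moreover, each block can be marked as \emph{exposed} with probability $\eta=1-(1-8/W)^p$ so that the following holds. The marks are independent of one another and of the anchor lists, $\bm x$ and the noise bits. Given all of these, the vectors $\bm\Delta$ are independent. For an unexposed block, the distribution of $\bm\Delta$ depends only on $b$. For an exposed block, it depends only on $\omega$ and $x_{a_1},\ldots,x_{a_7}$.
\end{lemma}

\begin{proof}
In the additive version, every coordinate of $\bm\xi$ except $v_1$ occurs in exactly two entries of $\bm\Delta$. The sum of the entries is therefore congruent to $v_1+\sum_tx_{a_t}\equiv b$. In the packed version, the secondary differences determine all $\xi_{ti}-\xi_{1i}$, because these lie strictly between $-W$ and $W$ and the base is $2W$. Then
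\[
\sum_t\{(\xi_{tt}-x_{a_t})-(\xi_{tt}-\xi_{1t})\}\equiv b .
\]

Regard $\bm\Delta=\bm\Delta(\bm x,\bm\xi)$ as a linear map. We claim that there is an integer vector $\bm h$, depending only on $x_{a_1},\ldots,x_{a_7}$, such that
\begin{equation}\label{eq:shift}
\bm\Delta(\bm x,\bm\xi)=\bm\Delta(\bm0,\bm\xi-\bm h),\qquad\|\bm h\|_\infty\le4,\qquad\chi(\bm h)\equiv\sum_tx_{a_t}.
\end{equation}
In the packed version, take $h_{ti}=x_{a_i}$. In the additive version, put $k_7=x_{a_7}$ and $k_t=x_{a_t}-k_{t+1}$ for $t=6,\ldots,1$. Shift $v_1$ by $k_1$, and shift both coordinates compared between members $t$ and $t+1$ by $k_{t+1}$. The secondary differences do not change, and the shift of $\alpha_t$ is $x_{a_t}$. Each $k_t$ is an alternating sum of at most seven bits, so Equation \eqref{eq:shift} holds.

Given $\bm x$ and $\omega$, the vector $\bm\xi-\bm h$ is uniform on the points of a shifted box at which $\chi\equiv b$. This box always contains $I=\{4,\ldots,W-5\}^p$. Call the block exposed if $\bm\xi-\bm h\notin I$. Both boxes have even side length, so the conditional probability of exposure is always $\eta$. Given no exposure, $\bm\xi-\bm h$ is uniform on the points of $I$ with $\chi\equiv b$. The remaining claims follow from Equation \eqref{eq:shift}.
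\end{proof}

\noindent We next define a set $L$ of anchors that will be revealed. Initially, call the exposed blocks \emph{absorbed} and let $L$ consist of their anchors. While some other block has at least two positions of its list in $L$, absorb the first such block and add its anchors to $L$. The final set depends only on the lists and the marks.

\begin{lemma}[Containing the leak]\label{lem:closure}
For every $\gamma\in(0,1/2)$ and $C$, there is $\eta_0>0$ such that $\Pb(|L|\le\gamma m)\to1$ whenever $\eta\le\eta_0$. Moreover, condition on the marks, the absorbed blocks and their lists, and the positions and values of all other list entries that lie in $L$. Then each unabsorbed block has six or seven remaining entries, and all of these are independent and uniform on the complement of $L$.
\end{lemma}

\begin{proof}
Let $t=\lceil\gamma'm\rceil$ with $0<\gamma'\le\gamma/7$. If $\eta$ is small relative to $\gamma'/C$, the initial set has at most $t/2$ anchors with probability tending to one. Each later block adds at most five anchors.

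Suppose that $t$ later blocks are absorbed. The first $t$ of them contain at most $11t/2$ distinct anchors in $7t$ positions. At least $3t/2$ positions therefore repeat an earlier position. The probability that any $t$ blocks have this property is at most
\[
\binom{Cm}{t}2^{7t}\Bigl(\frac{7t}m\Bigr)^{3t/2}\le\Bigl\{2^7\,7^{3/2}eC\Bigl(\frac tm\Bigr)^{1/2}\Bigr\}^t,
\]
which tends to zero if $\gamma'$ is small. If fewer than $t$ later blocks are absorbed, then $|L|\le6t\le\gamma m$ for large $m$.

For the second claim, replace the lists of the unabsorbed blocks by any lists with at most one position in the final set $L$. These blocks are never eligible for absorption, so the procedure runs exactly as before. Their lists are thus conditionally independent and uniform among such lists, which gives the claim.
\end{proof}

\noindent The next lemma puts Assumption \ref{ass:xor} in the form that we need. The pairing of samples is the step used by Blum et al.\ (2003).

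\begin{lemma}[Unpredictability]\label{lem:predict}
Suppose Assumption \ref{ass:xor} holds and fix $C$. Consider a family of randomised polynomial-size circuits that receive at most $2Cm$ independent samples of bias $\beta^3$, each of prescribed length six or seven, and return $\bm\tau\in[-1,1]^m$. Then $\E\sum_a\tau_a(2x_a-1)=o(m)$.
\end{lemma}

\begin{proof}
Take $(4C+1)m$ independent $3$-samples and pair those with the same first index. There are at least $2Cm$ pairs. Adding the two equations in a pair cancels that index. The pairing uses only first indices, so the results are independent $4$-samples of bias $\beta^2$.

Adding a $4$-sample and a new $3$-sample gives a $7$-sample of bias $\beta^3$. Adding two new $3$-samples and a new noise bit of bias $\beta$ gives a $6$-sample of bias $\beta^3$. Hence the input of the circuit can be produced from $(8C+1)m$ samples of length three.

Put $\rho=m^{-1}\sum_a\tau_a(2x_a-1)$, and suppose that $|\E\rho|\ge\delta>0$ for infinitely many $m$. Then $|\rho|\ge\delta/2$ with probability at least $\delta/2$. Average $(-1)^b\tau_{a_1}\tau_{a_2}\tau_{a_3}$ over $m$ further $3$-samples. Given $\bm\tau$ and $\bm x$, this average has mean $-\beta\rho^3$ and variance at most $1/m$. If all bits are uniform instead, its mean is zero. Comparing its absolute value with $\beta\delta^3/16$ gives advantage at least $\delta/2-o(1)$, which contradicts Assumption \ref{ass:xor}.
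\end{proof}

\subsection{Risk bounds for frustrated patterns}\label{sec:hardproof}
For an object $j$, let $a(j)$ be the anchor with which it is compared, or $j$ itself if it is an anchor. Put $D_j=\alpha_j-x_{a(j)}$. This is zero for an anchor and an entry of $\bm\Delta$ for a member.

Let $w_a$ be the number of objects with $a(j)=a$. Since $w_a-1$ is binomial with mean $7C$, we have $\E w_a^2\le2(M/m)^2$. By the Cauchy--Schwarz inequality, every random set $T$ of anchors satisfies
\begin{equation}\label{eq:weight}
\frac1M\,\E\sum_{a\in T}w_a\le\Bigl(\frac{2\,\E|T|}m\Bigr)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:hard} and Corollary \ref{crl:models}]
By Lemma \ref{lem:embed}, it suffices to treat the two versions. Put $\gamma=\varepsilon^2/8$ and take $C\ge8/(\gamma^2\beta^6)$. Next choose $W$ so large that $\eta\le\eta_0$ in Lemma \ref{lem:closure}.

Each difference has finitely many possible values, and these give distinct probabilities in Equation \eqref{eq:bt}. We may therefore choose $n$ so that the outcomes on a pair identify its difference with error probability at most $\zeta/13$, given any log-worths. Here $\zeta>0$ is fixed with
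\[
\zeta<\gamma\beta^3/8\qquad\text{and}\qquad4W^2\zeta\le\varepsilon/2 .
\]
None of these constants depends on $m$.

\medskip\noindent\emph{Upper bounds in (a).} Let $\hat D_j$ be the decoded value of $D_j$, which uses only primary outcomes. The estimator $\hat D_j+\frac12$ has error $\frac12$ when decoding succeeds and at most $2W$ otherwise. Hence $R_0^*\le\frac14+4W^2\zeta\le\frac14+\varepsilon$.

For $\bm x'\in\{0,1\}^m$, let $A(\bm x')$ be the average of $(-1)^{b+\sum_tx'_{a_t}}$ over the blocks. If $\bm x'$ differs from $\bm x$ in a fraction $\delta$ of its coordinates, then $A(\bm x')$ has conditional mean $\beta^3(1-2\delta)^7$. This equals $\beta^3$ for $\delta=0$ and is at most $\beta^3(1-2\gamma)$ for $\delta\ge\gamma$. By Hoeffding's inequality, all $2^m$ averages are within $\gamma\beta^3/2$ of their means, except with probability at most
\[
2^{m+1}\exp(-Cm\gamma^2\beta^6/8)=o(1).
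\]
With probability tending to one, at most a fraction $2\zeta$ of the blocks is decoded incorrectly. Using decoded parities then changes each average by at most $4\zeta<\gamma\beta^3/2$. Any maximiser $\hat{\bm x}$ of the decoded average therefore differs from $\bm x$ in at most $\gamma m$ coordinates. Applying Equation \eqref{eq:weight} to the estimator $\hat D_j+\hat x_{a(j)}$ gives
\[
R^*\le\sqrt{2\gamma}+4W^2\zeta+o(1)\le\varepsilon+o(1).
\]

\medskip\noindent\emph{Part (b).} Consider the bipartite multigraph that joins each block to the anchors in its list. An $r$-local estimate of $\alpha_j$ uses only blocks within distance $r+2$ of $a=a(j)$ in this graph. We call these blocks near. Call $a$ good if $a\notin L$ and its neighbourhood of radius $r+3$ is a tree. The multigraph has bounded expected neighbourhood sizes and a bounded expected number of short cycles. Together with Lemma \ref{lem:closure}, this shows that the expected fraction of anchors that are not good is at most $\gamma+o(1)$.

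Fix the lists, marks and noise bits, and let $a$ be good. Root its tree at $a$ and flip $x_a$. Whenever the parent anchor of a near block is flipped, also flip one of the block's child anchors outside $L$. This is possible because such a block is unabsorbed and so has at least six entries outside $L$.

The resulting map preserves the distribution of $\bm x$, the bits in $L$ and the parities of all near blocks. By Lemma \ref{lem:hide}, it also preserves the conditional distribution of their differences and outcomes. Thus $x_a$ is uniform given these differences and outcomes, which determine $D_j$. The conditional risk for $\alpha_j=x_a+D_j$ is therefore at least $\frac14$. Equation \eqref{eq:weight} now gives
\[
R(\hat{\bm\alpha})\ge\tfrac14(1-\sqrt{2\gamma})-o(1)\ge\tfrac14-\varepsilon-o(1).
\]
The primary comparison graph is a union of stars, so the primary-only posterior mean is $2$-local. This also proves the lower bound in (a).

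\medskip\noindent\emph{Part (c).} Put $\sigma_a=2x_a-1$, and let $\hat\sigma_j$ be $2(\hat\alpha_j-D_j)-1$ truncated to $[-1,1]$. Then
\[
(\hat\alpha_j-\alpha_j)^2\ge\tfrac14(\hat\sigma_j-\sigma_{a(j)})^2\ge\tfrac14-\tfrac12\hat\sigma_j\sigma_{a(j)} .
\]
With $T_a=\sum_{j:a(j)=a}\hat\sigma_j$, we have $|T_a|\le w_a$ and
\begin{equation}\label{eq:corr}
R(\hat{\bm\alpha})\ge\frac14-\frac1{2M}\,\E\sum_aT_a\sigma_a .
\end{equation}
By Equation \eqref{eq:weight}, the anchors in $L$ contribute at most $\sqrt{2\gamma}+o(1)$ to $M^{-1}\E\sum_aT_a\sigma_a$. For the other anchors, fix $\lambda>0$ and truncate $T_a$ at $\pm\lambda M/m$. Since $\E w_a^2\le2(M/m)^2$, this changes the same quantity by at most $2/\lambda$. Let $\tau_a\in[-1,1]$ be the truncated value divided by $\lambda M/m$. We claim that
\begin{equation}\label{eq:claim}
\limsup\frac1m\,\E\sum_{a\notin L}\tau_a\sigma_a\le0 .
\end{equation}

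Suppose not. Condition on the information in Lemma \ref{lem:closure}, on the bits in $L$ and on the noise bits of the absorbed blocks. For infinitely many $m$, some value of this information has $|L|\le m/2$ and gives a conditional expectation in Equation \eqref{eq:claim} that is bounded away from zero. Build this value into a circuit.

The remaining $m'=m-|L|\ge m/2$ bits are uniform. After the known bits are subtracted, the unabsorbed blocks are at most $2Cm'$ independent samples for these bits, of bias $\beta^3$ and prescribed lengths six or seven. Given such samples, the circuit can complete the design and compute every parity. By Lemma \ref{lem:hide}, it can then draw every $\bm\Delta$. An unexposed block needs only its parity, and an exposed block has all its anchors in $L$. The circuit next draws the outcomes from Equation \eqref{eq:bt}.

Each of these draws is from one of finitely many distributions on a finite set, so polynomial size suffices up to an exponentially small error. The circuit runs the estimator and, knowing the $D_j$, computes $(\tau_a)_{a\notin L}$. This contradicts Lemma \ref{lem:predict} and proves Equation \eqref{eq:claim}.

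Equation \eqref{eq:corr} now gives $\liminf R(\hat{\bm\alpha})\ge\frac14-\frac12\sqrt{2\gamma}-1/\lambda$. Letting $\lambda\to\infty$ completes the proof.
\end{proof}

\subsection{Risk bound for aligned patterns}\label{sec:easyproof}
We draw from the posterior by the sequential construction of Rosenblatt (1952) and rearrange the draw using only local information. Rearrangement of log-supermodular models was used for partition functions by Ruozzi (2012). The error is controlled by a martingale argument related to Montanari (2008) and Raghavendra and Tan (2012). Finally, we use the fact that a posterior draw has the prior as its marginal distribution (Nishimori, 2001).

Attributes outside the component of the primary attribute are independent of those inside it. We may treat their log-worths as known constants, since this changes no posterior mean of $\bm\alpha$. After the reversals, every $\log\pi_j$ is then supermodular. Indeed, Equation \eqref{eq:pattern} gives $\pi(\bm z\vee\bm z')\pi(\bm z\wedge\bm z')\ge\pi(\bm z)\pi(\bm z')$, and this inequality survives limits. Reversals do not change the output of Algorithm \ref{alg:local}.

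We first record a form of the inequality of Lorentz (1953).

\begin{lemma}[Rearrangement]\label{lem:lorentz}
Let $\bm Z$ take values in a finite grid, and let $\varphi$ be supermodular. Let $\bm Z^Q$ be the vector of its marginal quantiles at a common level $Q$ that is uniform on $(0,1)$. Then $\E\varphi(\bm Z)\le\E\varphi(\bm Z^Q)$.
\end{lemma}

\begin{proof}
We may suppose that $\E\varphi(\bm Z)$ is finite. The distributions with the same marginals as $\bm Z$ and at least the same expectation of $\varphi$ form a compact set. Choose one that maximises the expectation of $(\sum_iz_i)^2$. If it charges incomparable points $\bm z$ and $\bm z'$, move an equal mass from them to $\bm z\vee\bm z'$ and $\bm z\wedge\bm z'$. This stays in the set and strictly increases the objective. The support is therefore a chain, and the only such distribution with the given marginals is that of $\bm Z^Q$.
\end{proof}

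\noindent Order the coordinates $v=(j,s)$ arbitrarily. Let the $U_v$ be independent uniform variables on $(0,1)$, independent of $\bm y$ and of the picks in Algorithm \ref{alg:local}. Write $\mu_{\bm y}$ for the posterior and define recursively
\[
G_v(z)=\mu_{\bm y}(\theta_v\le z\mid\theta_w=X_w,\ w<v),\qquad X_v=\min\{z:G_v(z)\ge U_v\}.
\]
Then $(\bm X,\bm y)$ has the same distribution as $(\bm\theta,\bm y)$.

Fix a round $t$ and condition on the picks made so far. Let $\mathcal F_j$ be generated by the outcomes in $N_j^t$ and the variables $U_{ls}$ with $l\in V_j^t$. For $v=(j,s)$ and $q\in(0,1)$, put
\[
F_v(z)=\Pb(X_v\le z\mid\mathcal F_j),\qquad X_v^q=\min\{z:F_v(z)\ge q\}.
\]
For a comparison $e$ of $j$ and $l$ on attribute $s$, let $\mathcal F_e$ be generated by $\mathcal F_j$, $\mathcal F_l$ and $y_e$. Define
\[
\delta_{j,e}=\E\int_{-B}^B\bigl|\Pb(X_{js}\le z\mid\mathcal F_e)-F_{js}(z)\bigr|\,dz,\qquad\Gamma_t=\sum_j\sum_{e\ni j}\delta_{j,e}.
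\]

\begin{lemma}[Cost of local rearrangement]\label{lem:kl}
Let $\mathcal K(q)$ be the Kullback--Leibler divergence of the distribution of $(\bm X^q,\bm y)$ from that of $(\bm\theta,\bm y)$. Then $\int_0^1\mathcal K(q)\,dq\le\Gamma_t$.
\end{lemma}

\begin{proof}
Let $\ell_e$ be the log-likelihood of comparison $e$, and let $P$ be the probability mass function of $\bm y$. Bayes' formula gives
\begin{equation}\label{eq:kl}
\mathcal K(q)=-\Ent(\bm X^q\mid\bm y)-\sum_j\E\log\pi_j(\bm X_j^q)-\sum_e\E\ell_e(\bm X^q)+\E\log P(\bm y).
\end{equation}
The same expression is zero when $\bm X^q$ is replaced by $\bm X$. We compare the first three terms after replacing $q$ by an independent uniform variable $Q$.

\emph{Prior.} Given $\mathcal F_j$, the vector $\bm X_j^Q$ consists of the marginal quantiles of $\bm X_j$. Lemma \ref{lem:lorentz} gives $\E\log\pi_j(\bm X_j^Q)\ge\E\log\pi_j(\bm X_j)$.

\emph{Likelihood.} The function $\ell_e$ is a concave, $1$-Lipschitz function of $\theta_{js}-\theta_{ls}$. Let $\tilde X_{js}^q$ and $\tilde X_{ls}^q$ be the conditional quantiles given $\mathcal F_e$. By Lemma \ref{lem:lorentz}, $\E\ell_e(\bm X)\le\E\ell_e(\tilde{\bm X}^Q)$. The $L^1$ distance between two quantile functions equals that between the distribution functions, so $\E|\tilde X_{js}^Q-X_{js}^Q|=\delta_{j,e}$. Hence
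\[
\E\ell_e(\bm X^Q)\ge\E\ell_e(\bm X)-\delta_{j,e}-\delta_{l,e}.
\]

\emph{Entropy.} For $v=(j,s)$, let $\mathcal F_v^-$ be generated by the outcomes in $N_j^t$ and those $U_w$ in $\mathcal F_j$ for which $w<v$. The variable $G_v(z)$ takes finitely many values and is a function of $\bm y$ and $(U_w)_{w<v}$. Its conditional distributions given $\mathcal F_j$ and given $\mathcal F_v^-$ therefore agree. Define
\[
G_v^q(z)=\max\{c:\Pb(G_v(z)\ge c\mid\mathcal F_v^-)\ge q\}.
\]
Since $X_v\le z$ exactly when $U_v\le G_v(z)$, we obtain
\[
X_v^q\le z\iff F_v(z)\ge q\iff U_v\le G_v^q(z).
\]
Thus $X_v^q$ is a function of $\bm y$ and $(U_w)_{w\le v}$. Given $\bm y$ and $(U_w)_{w<v}$, its distribution function is $G_v^q$.

Put $\psi(c)=-c\log c$, with $\psi(c)=-\infty$ for $c<0$. Let $z^-$ be the grid point before $z$, with both distribution functions equal to zero before the first point. The chain rule and the fact that conditioning reduces entropy give
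\[
\Ent(\bm X^q\mid\bm y)\ge\sum_v\Ent\{X_v^q\mid\bm y,(U_w)_{w<v}\}=\sum_v\sum_z\E\,\psi\{G_v^q(z)-G_v^q(z^-)\}.
\]
Given $\mathcal F_v^-$, the variables $G_v^Q(z)$ and $G_v^Q(z^-)$ have the same marginals as $G_v(z)$ and $G_v(z^-)$, and both are non-increasing in $Q$. Since $\psi$ is concave, Lemma \ref{lem:lorentz} yields
\[
\int_0^1\Ent(\bm X^q\mid\bm y)\,dq\ge\sum_v\sum_z\E\,\psi\{G_v(z)-G_v(z^-)\}=\Ent(\bm X\mid\bm y).
\]
Substituting the three comparisons into Equation \eqref{eq:kl} proves the lemma.
\end{proof}

\begin{lemma}[Excess risk]\label{lem:excess}
Given the picks in the first $t$ rounds, $R(\hat{\bm\alpha}^{[t]})-R^*\le4B^2\{\Gamma_t/(6M)\}^{1/2}$.
\end{lemma}

\begin{proof}
Let $\nu_j(q)$ be the total variation distance between the distributions of $X_{j0}^q$ and $\alpha_j$. Discarding $\bm y$ and the secondary coordinates cannot increase the divergence $\mathcal K(q)$. Divergence from a product measure is at least the sum of the marginal divergences. Since the $\alpha_j$ are independent, Pinsker's inequality gives $2\sum_j\nu_j(q)^2\le\mathcal K(q)$.

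Fix $j$ and $z$, and write $F=F_{j0}(z)$. We have $\Pb(X_{j0}^q\le z)=\Pb(F\ge q)$ and $\Pb(\alpha_j\le z)=\E F$. Because $1-2q$ integrates to zero,
\[
\E F(1-F)=\int_0^1(1-2q)\{\Pb(F\ge q)-\E F\}\,dq\le\kappa_j:=\Bigl\{\frac13\int_0^1\nu_j(q)^2\,dq\Bigr\}^{1/2}.
\]
Lemma \ref{lem:kl} gives $\sum_j\kappa_j^2\le\Gamma_t/6$. Moreover,
\[
X_{j0}-\E(X_{j0}\mid\mathcal F_j)=\int_{-B}^B\bigl[F_{j0}(z)-\mathbf 1\{X_{j0}\le z\}\bigr]\,dz ,
\]
so Minkowski's inequality bounds its second moment by $4B^2\kappa_j$.

The $U_v$ are independent of $\bm y$. The conditional expectation of this difference given $\bm y$ is therefore $\E(\alpha_j\mid\bm y)-\hat\alpha_j^{[t]}$. By Jensen's inequality and the orthogonality property of the posterior mean,
\[
R(\hat{\bm\alpha}^{[t]})-R^*=\frac1M\sum_j\E\{\E(\alpha_j\mid\bm y)-\hat\alpha_j^{[t]}\}^2\le\frac{4B^2}M\sum_j\kappa_j\le4B^2\Bigl(\frac{\Gamma_t}{6M}\Bigr)^{1/2}.\qedhere
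\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
Fix an object $j$ with $d_j>0$. Let $Z_{t,s}(z)$ be the value of $F_{js}(z)$ at round $t$. Given all the picks, this is a $[0,1]$-valued martingale in $t$, so its squared increments have total expectation at most $\frac14$.

If $j$ picks $e$ in round $t+1$, its information changes from $\mathcal F_j$ to exactly $\mathcal F_e$. Let $s_t$ be the attribute of that pick. Each comparison is picked with probability $1/d_j$, and hence
\begin{equation}\label{eq:increments}
\E\sum_{e\ni j}\delta_{j,e}=d_j\int_{-B}^B\sum_{s=0}^S\E\bigl[\mathbf 1\{s_t=s\}\,|Z_{t+1,s}(z)-Z_{t,s}(z)|\bigr]\,dz .
\end{equation}
Sum over $t=0,\ldots,r-1$. By the Cauchy--Schwarz inequality, the summed integrand is at most $\{r(S+1)/4\}^{1/2}$. Summing over $j$ gives
\[
\sum_{t=0}^{r-1}\E\Gamma_t\le M\bar dB\sqrt{r(S+1)} .
\]
Some $t<r$ therefore has $\E\Gamma_t\le M\bar dB\sqrt{(S+1)/r}$. The sets $N_j^t$ increase with $t$, so the risk at round $r$ is no larger than that at round $t$. Lemma \ref{lem:excess}, Jensen's inequality and $4/\sqrt6<2$ now give Equation \eqref{eq:easy}.

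Finally, the lists of comparisons are built in $O(|\mathcal E|+M)$ operations. Each estimate is a ratio of two sums with at most $K^{(S+1)2^r}$ terms, and each term has at most $2^{r+1}$ factors. This gives the stated running time.
\end{proof}

\end{document}
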